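# Motion Cycles That Cannot Be Stopped: Stability Limits of the Simplified Walking Model under Reach and Swing-Speed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilizing a biped can be understood as guiding it to a desired motion cycle. Ghobadi Shahreza posed this problem for a planar linear inverted pendulum with two constraints on every step: the feet have limited reach, and the swing foot has limited speed relative to the hip. We ask which cycles this walker can never stop. We assume point feet, a positive time for lifting and landing the foot, and non-strict constraints.

Among cycles of all periods, exactly three cannot be stopped: a simple forward cycle, its mirror image, and one idle cycle. Every infinite walk from a state that cannot be stopped converges to one of them. The forward cycle is the one with the greatest mid-stance speed, and it need not be the fastest cycle.

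This gives the exact recovery limit for a push at mid-stance, when the swing foot is under the hip, and the exact logarithmic growth of the number of steps needed near that limit. For such pushes we also find the exact limit of the controller that minimizes the divergent component one step ahead. It is optimal precisely when the touchdown speed of the fastest cycle does not exceed the swing-speed limit. It always attains more than the fraction $1/\sinh 1\approx0.85$ of the optimal speed, and this constant is sharp.

**Keywords:** walking stability, motion cycles, capturability, viability, swing-leg speed, push recovery

# Chapter One: Introduction

This chapter recalls the notion of stability that we use, reviews the closest work and defines the problem.

## 1-1 Overall stability and motion cycles

A state of a walker is *viable* if falling can be avoided forever [2]. It is *capturable* if the walker can come to a stop [3, 4].

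The thesis [1] studies stability in its Simplified Walking Model (SWM), a linear inverted pendulum written in terms of a convergent component $p$ and a divergent component $q$. It derives simple (one-step) and compound (multi-step) motion cycles. It then proposes an optimal stability controller, which brings $q$ as close as possible to a target at the next footfall.

One constraint of that controller bounds the mean speed of the swing foot relative to the hip. A long braking step eventually leaves a foot far behind, and that foot needs more time to come forward. Consecutive steps are therefore coupled, and the state at a footfall has three dimensions.

## 1-2 Review of related work

Reference [4] assumes a constant maximum step length $L_{max}$ and a constant minimum step time $T_{min}$. For point feet it obtains the capture limit $|q|<L_{max}/(e^{\omega T_{min}}-1)$, where $\omega$ is the natural frequency. The $N$-step limits approach this value like $e^{-N\omega T_{min}}$. Reference [5] shows that, in the same model, choosing only the next step is enough to preserve viability.

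Reference [6] adds a swing-foot speed limit for the step in progress. From the next footfall on, it takes the viability bound to be independent of the swing foot.

Reference [7] is the closest in its assumptions. It makes the length of each step a given function of its duration, and computes capture limits numerically for up to four steps. It finds one regime in which maximal steps are best and another in which shorter steps are best. Two similar regimes appear below, with an exact threshold.

Reference [8] computes viable and controllable regions for pendulum models whose only state variable is the mid-stance speed. It observes that a walker that can avoid falling can usually reach its target as well.

Reference [9] characterizes and stabilizes the one-step and two-step orbits of a related pendulum model. Reference [10] develops the step-length stabilizer of [1].

We use the orbital energy of [11], and two standard tools: comparison of ordered trajectories, and a limit-set argument in the manner of LaSalle's invariance principle.

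## 1-3 Problem definition

We ask: **which motion cycles of the constrained SWM can never be stopped, and what happens to a walker that can avoid falling but cannot stop?**

In the models of [4, 5] a scalar inequality answers this. To our knowledge, no exact answer has been given when both reach and hip-relative swing speed are limited on every step. We allow any number of steps, of either sign and of any admissible duration.

## 1-4 Outline

Chapter Two sets up the model. Chapter Three proves the mid-stance limit, the classification of cycles and the step count. Chapter Four measures the controller of [1] against the limit, and Chapter Five concludes.

# Chapter Two: Constrained Model of Walking

We write the step-to-step equation in variables suited to the constraints, list its properties and introduce the three special cycles.

## 2-1 Step-to-step equation and constraints

Let $V_{max}$ be the swing-speed limit and $T_0>0$ the total time for lifting and landing a foot. We measure time in units of $1/\omega$ and length in units of $V_{max}/\omega$, so speeds are in units of $V_{max}$. Two positive parameters remain:
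$$c=\omega T_0,\qquad R=\frac{\omega L_{max}}{2V_{max}}.$$

As in [1], the hip is at the center of mass. The center of pressure is fixed at the stance foot. If $s$ is the position of the hip relative to that foot, then
$$\dot s=v,\qquad \dot v=s,\qquad p=s-v,\qquad q=s+v. \tag{2-1}$$
During a step $q$ grows like $e^t$, and the orbital energy $E=v^2-s^2=-pq$ is constant.

The state at a footfall is $X=(a,b,v)\in[-R,R]^2\times\mathbb R$.

**Table 2-1. Quantities at a footfall**

| Symbol | Meaning |
|---|---|
| $a$ | signed distance of the landing foot ahead of the hip ($D_2$ in [1]) |
| $b$ | signed distance of the leaving foot behind the hip ($D_1$ in [1]) |
| $L=a+b$ | step length |
| $\sigma=a-b$ | lead of the feet over the hip |
| $q=v-a,\quad q^-=v+b$ | divergent component after and before the footfall |
| $E=v^2-a^2$ | orbital energy after the footfall |

A step is specified by its duration $T$ and its landing position $a'$. It leads to $X'=(a',b',v')$, where
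$$b'=v\sinh T-a\cosh T,\qquad v'=v\cosh T-a\sinh T. \tag{2-2}$$
The hip advances by $a+b'$, and the swing foot moves by $a'+b$ relative to the hip. The step is *admissible* if
$$|a'|\le R,\qquad |b'|\le R,\qquad |a'+b|\le T-c. \tag{2-3}$$
These are the constraints of [1, Eqs. (3-38)–(3-40) and (4-8)], and they imply its bound on the step length. We allow equality, whereas [1] writes strict inequalities. The three cycles found below lie on the boundary of the constraints.

A *walk* is a sequence of admissible steps, and a *cycle* is a periodic walk. A state is *viable* if an infinite walk starts from it. It is *captured* if $q=0$, and *capturable* if a finite walk leads from it to a captured state. A cycle *can be stopped* if its states are capturable.

## 2-2 Properties of the equation of motion

**Property 1 (identities).** Equation (2-2) gives
$$a+b'=(v+v')\tanh\tfrac T2,\qquad v'-v=(b'-a)\tanh\tfrac T2, \tag{2-4}$$
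$$\sigma'-\sigma=(a'+b)-(a+b'),\qquad E'-E=-\sigma'L'. \tag{2-5}$$

**Property 2 (symmetries).** The mirror map $X\mapsto-X$ sends walks to walks. Put $\bar X=(b,a,v)$. Replacing $s(t)$ by $-s(T-t)$ shows that $X\to X'$ is admissible exactly when $\bar X'\to\bar X$ is.

**Property 3 (bounds).** The functions $|s|$ and $|v|$ are convex during a step. By (2-2) and Property 2, at both ends of an admissible step,
$$|v|\le R\coth\tfrac c2,\qquad |q|,\,|q^-|\le Q:=R\left(1+\coth\tfrac c2\right). \tag{2-6}$$
The motion from $X$ can be written as
$$s(t)=-ae^{-t}+q\sinh t,\qquad v(t)=ae^{-t}+q\cosh t. \tag{2-7}$$
If $q>0$, then $s(t)>-R$ for $t>0$, and $s\le R$ holds exactly on an interval $[0,t_R]$. Inside this interval $s<R$, because $s$ has no positive local maximum.

**Property 4 (order).** Write $Y\preceq X$ if $a_Y\ge a_X$, $b_Y\le b_X$ and $v_Y\le v_X$. Suppose that $Y\preceq X$, that $q(Y)>0$, and that $X\to X'$ is admissible with duration $T$. Let $Y$ take a step of the same duration with the *farthest landing*
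$$a'=\min(R,\ T-c-b). \tag{2-8}$$
By (2-2), (2-3) and Property 3, this step is admissible and $Y'\preceq X'$.

**Property 5 (coming to rest).** With the duration $T_1=c+2R$, the swing constraint allows every landing in $[-R,R]$. By (2-7), any state with
$$|q|\le q_{min}:=R(1-e^{-T_1})/\cosh T_1$$
is then captured by landing at $a'=v'$. Repeating this step from a captured state drives $X$ toward $0$. From a state near $0$, three steps of duration $T_1$ with landings $v'\coth T_1$, $0$, $0$ end exactly at $0$. Hence every capturable state is viable and can reach the rest state $X=0$ in finitely many steps.

## 2-3 Three special motion cycles

By (2-4), the simple forward cycles are the states $(r,r,r\coth\frac T2)$ with $0<r\le R$ and $T\ge c+2r$. Their speed at mid-stance, where $s=0$, is $r/\sinh\frac T2$. For given $r$ its largest value is
$$\mu(r)=\frac{r}{\sinh(r+c/2)}.$$
The derivative $\mu'$ has the sign of $\tanh(r+c/2)-r$. This expression is strictly decreasing and has one zero $r_0\in(0,1)$. So $\mu$ has a unique maximizer on $[0,R]$, and we define
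$$r_*=\min(R,r_0),\qquad m_*=\mu(r_*),\qquad T_*=c+2r_*,\qquad v_*=r_*\coth\tfrac{T_*}2. \tag{2-9}$$
Here $v_*\le1$, with equality exactly when $r_*=r_0$.

The *critical forward cycle* is $X_*=(r_*,r_*,v_*)$, and the *critical backward cycle* is $-X_*$.

The third cycle is the *extreme idle cycle*. It alternates between $X_I=(R,R,R\tanh\frac c2)$ and $-X_I$ with $T=c$. The walker rocks between fully spread feet at the highest possible frequency. A longer step would violate the reach constraint, so every step is forced. This cycle therefore cannot be stopped.

# Chapter Three: Limits of Stability Control

We first find the greatest recoverable mid-stance speed. We then classify the motions that cannot be stopped, and count the steps needed near the limit.

## 3-1 Theorem on the mid-stance speed

Suppose $T_0$ is divided equally between lifting and landing. In a simple cycle with a uniform swing, the swing foot passes under the hip at mid-stance. A horizontal push at that instant changes only the speed of the hip.

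Accordingly, the *passing state with speed $m>0$* is the situation whose possible next footfalls are
$$(a,\ m\sinh t,\ m\cosh t),\qquad |a|\le\min\left(R,\ t-\tfrac c2\right),\qquad m\sinh t\le R. \tag{3-1}$$
It is called viable, or capturable, if one of these footfalls is.

**Theorem 1.**

(a) *The passing state with speed $m$ is capturable if $m<m_*$. It is viable but not capturable if $m=m_*$, and it is not viable if $m>m_*$.*

(b) *On every walk that is infinite in both directions, $E\le m_*^2$ at every step. In particular, this holds on every compound cycle.*

(c) *The cycles $\pm X_*$ cannot be stopped.*

The proof uses two lemmas. For $m>0$ define
$$W_m=\left\{X:\ \text{there is } d \text{ with } a\le d\le b \text{ and } v\ge\sqrt{m^2+d^2}\right\}.$$
Every state of $W_m$ has $q>0$.

**Lemma 1.** *If $m\ge m_*$, no admissible step leaves $W_m$. If $m>m_*$, no state of $W_m$ is viable.*

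*Proof.* In an admissible step, $r=|a'+b|/2$ satisfies $r\le R$ and $r+c/2\le T/2$. Since $\mu(r)\le m_*$,
$$a'+b\le2m_*\sinh\tfrac T2. \tag{3-2}$$

Let $X\in W_m$ and write $d=m\sinh\theta$. Then $s(t)\ge m\sinh(t-\theta)$ and $v(t)\ge m\cosh(t-\theta)$ hold at $t=0$, and hence for all $t\ge0$. With $d'=m\sinh(T-\theta)$ we obtain $b'\ge d'$ and $v'\ge\sqrt{m^2+d'^2}$. Integrating the bound on $v$ gives
$$a+b'\ \ge\ d+d'=2m\cosh\left(\tfrac T2-\theta\right)\sinh\tfrac T2\ \ge\ 2m\sinh\tfrac T2. \tag{3-3}$$

By (3-2) and (3-3), $a'\le d+d'-b\le d'$. Thus $X'\in W_m$.

By (2-5), also $\sigma'\le\sigma-2(m-m_*)\sinh\frac c2$. Since $\sigma\ge-2R$, only finitely many steps are possible when $m>m_*$. ∎

**Lemma 2.** *Let $0<m<m_*$. Start from the passing state with speed $m$, or from a state $(r_*,b,v)$ with $0\le b\le r_*$, $v>0$ and $E=m^2$. Then capture is possible within*
$$1+\frac{\ln\left(m_*^2/(m_*^2-m^2)\right)}{\ln\cosh^2(T_*/2)}$$
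*steps.*

*Proof.* End the step at time $T_*/2$ after mid-stance, so that $0<b'<r_*$. Every landing in $[0,r_*]$ is then admissible. For the passing state this follows from (3-1). For the other state, the step lasts $\operatorname{arsinh}(r_*/m)+T_*/2>T_*=c+2r_*$.

If $v'\le r_*$, land at $v'$, which captures the walker. Otherwise land at $r_*$. The new state again satisfies the hypothesis, and
$$m_*^2-E'=(m_*^2-m^2)\cosh^2\tfrac{T_*}2.$$
This quantity stays below $m_*^2$ until capture, which gives the bound. ∎

*Proof of Theorem 1.* (a) Lemma 2 covers $m<m_*$. In (3-1) we have $|a|\le m_*\sinh t$, because $\mu(|a|)\le m_*$. For $m\ge m_*$ the first footfall therefore lies in $W_m$, with $d=b$, and Lemma 1 applies. For $m=m_*$ the footfall $X_*$ is available.

(b) Suppose $E=m^2>m_*^2$ at a state $X$. By mirror symmetry we may assume $v>0$. Taking $d=a$ shows that $X\in W_m$ if $a\le b$, and that $\bar X\in W_m$ if $a\ge b$. Both $X$ and $\bar X$ are viable by Property 2. This contradicts Lemma 1.

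(c) We have $X_*\in W_{m_*}$, so $q$ stays positive on every walk from $X_*$. ∎

## 3-2 Theorem of the three cycles

**Theorem 2.** *Let $X_0,X_1,\dots$ be an infinite walk from a state that is not capturable. Then $X_i\to X_*$, or $X_i\to-X_*$, or the walk follows the extreme idle cycle from $X_1$ on.*

*Consequently, exactly three cycles cannot be stopped. Every other cycle, of any period, can be reached in finitely many steps from every capturable state.*

### 3-2-1 Change of sign of the divergent component

**Lemma 3.** *Let $X$ be a non-capturable state with $q>0$, and suppose some admissible step gives $q'\le0$. Then $(a,v)=-(R,R\tanh\frac c2)$, the step leads to $(-b,-a,-v)$, and $q^-(X)<0$.*

*Proof.* The admissible pairs $(T,a')$ form the convex set
$$c\le T\le t_R,\qquad |a'|\le R,\qquad |a'+b|\le T-c.$$
The continuous function $q'$ has no zero on this set, so it is negative throughout. The pair $(t_R,-b)$ therefore leads to a state
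$$Y=(-b,R,w),\qquad w<-b\le R.$$
Running this step backward gives $s(0)=R\cosh t_R-w\sinh t_R$. Since $s(0)\le R$,
$$w\ge R\tanh\tfrac{t_R}2\ge R\tanh\tfrac c2. \tag{3-4}$$

Suppose $\eta:=2\operatorname{artanh}(w/R)-c$ is positive. Consider any state $(\alpha,\beta,w)$ with $w<\alpha\le R$ and $w\le\beta\le R$, such as $Y$. Take a step of duration $2\operatorname{artanh}(w/\alpha)\ge c+\eta$ and land at $-\max(w,\beta-\eta)$. This step is admissible and leads to the mirror image of
$$\big(\max(w,\beta-\eta),\ \alpha,\ w\big).$$
That state is either captured, or of the same type with $\alpha+\beta$ reduced by $\eta$. Repetition captures $Y$, a contradiction.

Hence equality holds throughout (3-4). This means $t_R=c$, $s(0)=R$ and $v=-w$. The only admissible step is then $T=c$, $a'=-b$, and it leads to $(-b,-a,-v)$. Finally, $q'=b-v\le0$ and $v<0$ give $q^-=v+b<0$. ∎

Call a state *forward* if $q>0$ and $q^->0$. By Lemma 3, every successor of a non-capturable forward state is again non-capturable and forward.

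### 3-2-2 Comparison with a viable motion

**Lemma 4.** *Let $Y$ be forward and non-capturable, and let $Y\preceq X$. If a walk of $N\ge1$ steps starts from $X$, then*
$$q(X)-q(Y)\le\varepsilon_N:=\frac{Q}{\sinh c\,\cosh^{N-1}c}.$$

*Proof.* Let $Y$ follow the walk of $X$ as in Property 4. This is possible because the successors of $Y$ remain forward.

By (2-2), after the first step the difference of the speeds is at least $(q(X)-q(Y))\sinh c$. Each later step multiplies it by at least $\cosh c$. After $N$ steps it is at most the difference of the divergent components, which is less than $Q$ by (2-6). ∎

### 3-2-3 Proof of Theorem 2

**Step 1: reduction to forward states.** No $X_i$ is capturable, so $q_i\ne0$ for all $i$. Suppose $q_iq_{i+1}<0$ for some $i\ge1$. Lemma 3 or its mirror image gives $q_i^-q_i<0$, and hence $q_{i-1}q_i<0$.

By induction the sign changes at both of the first two steps. Lemma 3 then gives $(a_1,v_1)=\pm(R,R\tanh\frac c2)$ and $b_1=-a_0=a_1$. Thus $X_1=\pm X_I$, and the rest of the walk is forced.

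Otherwise $q_i$ has a constant sign for $i\ge1$. After mirroring and discarding two states, we may assume that every $X_i$ is forward. We must show that $X_i\to X_*$.

**Step 2: two consequences of Lemma 4.** Replace the landing $a_{i+1}$ by the farthest landing (2-8). The result is a successor $Y$ of $X_i$ with $Y\preceq X_{i+1}$. Lemma 4, applied for every $N$, gives $Y=X_{i+1}$. In particular, $a_{i+1}+b_i\ge0$.

Next let $Y$ be any successor of $X_i$. By Property 2, a walk of $i+1$ steps starts from $\bar Y$. If $\sigma(Y)>0$, then $Y\preceq\bar Y$ and $q(\bar Y)-q(Y)=\sigma(Y)$. Hence
$$\sigma(Y)\le\varepsilon_{i+1}\quad\text{for every successor } Y \text{ of } X_i. \tag{3-5}$$

**Step 3: limit walks.** By Property 5 and (2-6), $q_i>q_{min}$ and $q_ie^{T_i}\le Q$. So the pairs $(X_i,T_i)$ lie in a compact set.

Let $\Omega$ be the set of subsequential termwise limits of the shifted sequences $(X_{i+n},T_{i+n})_n$ as $i\to\infty$. It is a nonempty, compact, shift-invariant set of walks indexed by $n\in\mathbb Z$. It suffices to prove that its only element is the cycle $X_*$.

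From now on, subscripts refer to a walk in $\Omega$. By Step 2,
$$q_n\ge q_{min},\qquad a_{n+1}+b_n\ge0,\qquad\sigma_n\le0.$$
Let $s_n(t)$ be the motion in step $n$, continued up to its time $t_R$. Then
$$t-c-b_n\le s_n(t)\qquad(c\le t\le t_R). \tag{3-6}$$
To see this, suppose first that $s_n(t)<R$. The duration $t$ is then admissible for the approximating states, and (3-5) gives $\min(R,t-c-b_n)\le s_n(t)$ in the limit. This implies (3-6). The endpoint $t_R$ follows by continuity if $t_R>c$, and from $-b_n\le R$ if $t_R=c$.

Along the whole walk, $v$ is bounded and continuous, and $\dot v=q-v$ with $q\ge q_{min}$. Integration from $-\infty$ gives $v\ge q_{min}>0$ at all times.

**Step 4: backward landings.** If $L_n>0$, then (2-5) gives $E_n\ge E_{n-1}$. If $L_n\le0$, it gives $E_n\le E_{n-1}$. We show that the next footfall more than restores this loss:
$$L_n\le0\ \Longrightarrow\ E_{n+1}>E_{n-1}. \tag{3-7}$$

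Write $X_n=(a,b,v)$, $X_{n+1}=(a',b',v')$ and $T=T_n$. From $L_n\le0$ and $\sigma_n\le0$ we get $-a\ge|b|$. Hence $v'>v$ by (2-2).

If $a'\le|b|$, then $a'\ge-b$ gives $a'^2\le b^2$. So $E_{n+1}=v'^2-a'^2>v^2-b^2=E_{n-1}$.

If $a'>|b|$, continue step $n-1$ beyond its footfall for the additional time $\tau$ at which $s$ first equals $a'$. Let $\tilde v$ be the speed at that time, so that $E_{n-1}=\tilde v^2-a'^2$. Inequality (3-6) and the constraint $a\le T_{n-1}-c-b_{n-1}$ give
$$\tau\le a'-a\le b'-a.$$
By (2-4),
$$\tilde v-v=(a'+b)\tanh\tfrac\tau2,\qquad v'-v=(b'-a)\tanh\tfrac T2,$$
and here $0<a'+b\le b'-a$. If $T>\tau$, it follows that $v'>\tilde v$. If $T\le\tau$, we use $a'+b<T$ and the fact that $\tanh(x)/x$ decreases:
$$\tilde v-v<T\tanh\tfrac\tau2\le\tau\tanh\tfrac T2\le v'-v.$$
In both cases $v'>\tilde v>0$, which proves (3-7).

Therefore $M_n=\max(E_{n-1},E_n)$ is nondecreasing on every walk in $\Omega$, and $M_{n+1}>M_n$ whenever $L_n\le0$.

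**Step 5: walks with constant $M$.** On such a walk every $L_n$ is positive. So $E_n=M_n$ is constant, and (2-5) gives $a_n=b_n>0$. Since $q_n>0$, we can write $E_n=m^2$ and $a_n=m\sinh\theta_n$ with $m,\theta_n>0$. Then $T_n=\theta_n+\theta_{n+1}$.

Put $\varphi(\theta)=\theta-\frac c2-m\sinh\theta$. The swing constraint and (3-6) become
$$\varphi(\theta_n)+\varphi(\theta_{n+1})\ge0, \tag{3-8}$$
$$\varphi(\theta_n)+\varphi(\theta)\le0\qquad\text{for } c-\theta_n\le\theta\le\operatorname{arsinh}(R/m). \tag{3-9}$$

By (3-8), some $n$ has $\varphi(\theta_n)\ge0$, and then $\theta_n>c/2$. Taking $\theta=\theta_n$ in (3-9) gives $\varphi(\theta_n)=0$. This says that $m=\mu(a_n)\le m_*$.

If $m<m_*$, the value $\theta=T_*/2$ lies in the range of (3-9) and has $\varphi(\theta)>0$, a contradiction. Thus $m=m_*$ and $a_n=r_*$. By (3-8), $\varphi(\theta_{n\pm1})\ge0$, so the same argument applies to all indices. The walk is the cycle $X_*$.

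**Step 6: conclusion.** On any walk in $\Omega$, the bounded monotone sequence $M_n$ has limits as $n\to\pm\infty$. The shifts of the walk in either direction accumulate at elements of $\Omega$ on which $M$ is constant and equal to the corresponding limit. By Step 5, both limits are $m_*^2$. So $M_n$ is constant, and the walk is $X_*$. This proves the convergence statement.

A cycle that cannot be stopped must therefore be one of the three. None of these can be stopped, by Theorem 1(c) and Section 2-3.

Each of the three is its own reversal. The reversal of any other cycle can therefore be brought to $X=0$, by Property 5. By Property 2, the cycle itself can be reached from $0$, and hence from every capturable state. ∎

### 3-2-4 The fastest cycle

**Corollary.** *The cycle of greatest mean speed is the simple cycle with $r=R$ and $T=c+2R$. It can be stopped if and only if its touchdown speed exceeds the swing-speed limit, that is,*
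$$R\coth\left(R+\tfrac c2\right)>1.$$

*Proof.* By (2-5), the distance covered in a period equals the sum of the terms $a'+b$. Each term is at most $\min(2R,T-c)\le2RT/(2R+c)$. Equality in all terms holds only for the stated cycle. That cycle is $X_*$ exactly when $R\le r_0$, which is the opposite of the displayed inequality. ∎

## 3-3 Number of steps needed to stop

Let $N(m)$ be the least number of footfalls that capture the passing state with speed $m<m_*$.

**Theorem 3.** *Let $\Lambda$ be the larger root of*
$$\Lambda^2-(\cosh T_*+v_*)\Lambda+v_*=0.$$
*Then $\cosh T_*<\Lambda<e^{T_*}$, and*
$$\lim_{m\uparrow m_*}\frac{N(m)}{\ln\big(1/(m_*-m)\big)}=\frac1{\ln\Lambda}.$$

In the model of [4], a small safety margin grows by the full factor $e^T$ per step of duration $T$. Under (2-3) the best asymptotic factor is strictly smaller.

*Proof.* The quadratic is negative at $\cosh T_*$. At $e^{T_*}$ it equals $(e^{T_*}-1)\big((e^{T_*}+1)/2-v_*\big)>0$. This gives the bounds on $\Lambda$.

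Put $u=m_*^2-E$, $u_0=m_*^2-m^2$ and
$$g(u,d)=\operatorname{arsinh}\frac{d}{\sqrt{m_*^2-u}}-d-\frac c2.$$
For a step from a state with $v>0$ and $E>0$, equations (2-3) and (2-5) give
$$\sigma'\le\sigma+g(u,a)+g(u,b'),\qquad u'=u+\sigma'(a'+b'). \tag{3-10}$$
The first relation is an equality when $a'+b=T-c$. At $(0,r_*)$,
$$g=0,\qquad \partial_ug=\frac{r_*}{2m_*^2v_*},\qquad\partial_dg=\frac1{v_*}-1.$$
Define the positive matrix
$$A=\begin{pmatrix}v_*&r_*/m_*^2\\2r_*v_*&\cosh T_*\end{pmatrix}.$$
Since $\cosh T_*=1+2r_*^2/m_*^2$, its determinant is $v_*$, so its largest eigenvalue is $\Lambda$. Fix a small $\eta>0$.

**Upper bound.** Always land at $r_*$ as early as possible. This means $t=T_*/2$ for the first footfall and $T=c+r_*+b$ afterwards. The first footfall has $\sigma\ge0$ and $u\ge u_0$, and both are $O(u_0)$.

The later steps define a smooth map of $(\sigma,u)$ that fixes the origin. Differentiating (3-10), with equality and with $a=a'=r_*$ and $b'=r_*-\sigma'$, shows that its derivative there is $A$. On a small square $[0,\delta]^2$ the map is therefore at least $(1-\eta)A$ componentwise. In particular $\sigma'\ge0$, so the steps are admissible.

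The orbit leaves the square within
$$\frac{\ln(1/u_0)}{\ln\big((1-\eta)\Lambda\big)}+O_\eta(1)$$
steps. At that time $u\ge r_*\sigma$ by (3-10), so $r_*\delta\le u=O(\delta)$. Lemma 2 completes the capture in $O_\eta(1)$ further steps.

**Lower bound.** For a small nonnegative vector $z\in\mathbb R^2$, let $U(z)$ consist of the states $X$ for which some $Y\preceq X$ has $v_Y>0$ and $0\le(\sigma_Y,u_Y)\le z$. These states have $q>0$. We claim that, for all sufficiently small $z$, every admissible step maps $U(z)$ into $U((1+\eta)Az)$.

Let $Y=(a,b,v)$ follow the step as in Property 4, reaching $Y'=(a',b',v')\preceq X'$. If $\sigma'\le0$, raise $a'$ to $b'$. The resulting state is still $\preceq X'$, with zero lead and the same $u$ as $Y$. This proves the claim in that case.

Suppose $\sigma'>0$. On the compact set $|a|,|b'|\le R$, $a+b'\ge0$, we have
$$g(0,a)+g(0,b')\le0,$$
with equality only at $a=b'=r_*$. To check this, let $r=(a+b')/2$ and let $T$ be the travel time from $-a$ to $b'$ at energy $m_*^2$. The sum equals $T-c-2r$. As in (3-3),
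$$m_*\sinh\tfrac T2\le r\le m_*\sinh\left(r+\tfrac c2\right).$$
Equality on the right forces $r=r_*$, and equality on the left then forces $a=b'$.

By compactness and (3-10), the condition $\sigma'>0$ forces $(a,b')\to(r_*,r_*)$ and $\sigma'\to0$ uniformly as $z\to0$. There $g(0,a)\le0$ and $g(0,b')\le0$. If $v_*<1$, then $r_*=R$ and $b'\le R-\sigma'$, so moreover
$$g(0,b')\le-\left(1/v_*-1-o(1)\right)\sigma'.$$
In both cases (3-10) yields
$$\sigma'\le(1+o(1))\left(v_*\sigma+\frac{r_*}{m_*^2}u\right),\qquad u'=u+(2r_*+o(1))\sigma'.$$
This proves the claim.

For the first footfall (3-1), the same argument applies with $\sigma=0$ and without the term $g(u,a)$. Hence the $n$-th footfall of any walk lies in $U\big((1+\eta)^nA^n(0,u_0)^{\mathsf T}\big)$, until this vector leaves a fixed neighborhood of zero. Therefore
$$N(m)\ge\frac{\ln(1/u_0)}{\ln\big((1+\eta)\Lambda\big)}-O_\eta(1).$$
Letting $m\uparrow m_*$ and then $\eta\to0$ completes the proof. ∎

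# Chapter Four: The Optimal Stability Controller

We now compare the controller of [1] with the limit of Theorem 1, and evaluate the results for the walker considered there.

## 4-1 Exact limit of one-step optimization

The controller [1, Eq. (4-8)] chooses an admissible step that minimizes $|q'-q_c|$. We take the target $q_c=0$ and assume that the minimization is exact. Put $\rho=\min(R,1)$.

**Theorem 4.** *From the passing state with speed $m$, this controller captures the walker if $m<\mu(\rho)$. If $m>\mu(\rho)$, it is left with no admissible step after finitely many steps. Moreover,*
$$\frac1{\sinh1}<\frac{\mu(\rho)}{m_*}\le1.$$
*Equality holds on the right exactly when $R\coth(R+c/2)\le1$. The constant on the left cannot be improved.*

Together with the Corollary, this says that the controller is optimal for mid-stance pushes exactly when the fastest cycle cannot be stopped.

*Proof.* Consider a step in which $v(t)>0$ for all $t\ge0$. For a given duration, the least value of $q'$ is
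$$\psi(T)=v(T)-\min(R,\ T-c-b).$$
Its derivative is $s-1$ until the swing foot can reach $R$, and $s$ afterwards.

Let $t^\circ$ be the first time at which either $s\ge\rho$, or $s\ge0$ and the swing foot can reach $R$. Before $t^\circ$ the function $\psi$ decreases. After $t^\circ$ it increases, or the reach constraint fails. So if an admissible step exists, $q'$ is minimized by $T=\max(c,t^\circ)$ with the farthest landing.

If this minimum is positive, the controller takes that step. If it is not positive and $E>0$, then $q'$ vanishes for some admissible step, since $q'>0$ at $T=t_R$. The controller then captures the walker. The same description holds for the first footfall, with farthest landing $\min(R,t-c/2)$ and earliest time $c/2$.

Put $\theta=\operatorname{arsinh}(\rho/m)$.

**Case 1: $m<\mu(\rho)$.** Here $\theta=\rho+c/2+\eta$ with $\eta>0$. We show by induction that, until capture, every footfall has
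$$0\le b\le\rho\le a<v,\qquad 0<E\le m^2.$$

From such a state the hip needs at least the time $\theta$ to reach mid-stance. At time $t\ge0$ after mid-stance we therefore have $s\le m\sinh t$, and the expression (2-8) is at least $\min(R,t-c/2)$. Both bounds also hold for the first footfall. In each case $t^\circ$ exceeds the earliest allowed time, so the minimizing step ends at $t^\circ$, with $0\le b'\le\rho$.

If $R\le1$, the swing foot reaches $R$ by the time $R+c/2<\theta$ after mid-stance. Then $a'=R$ and $b'\le m\sinh(R+c/2)<R$. If $R>1$, then $b'\le1$ and $a'\ge\min(R,1+\eta)$.

In both cases $E$ decreases by $a'^2-b'^2$, which is at least a fixed positive amount. Unless capture occurs, $v'>a'$, so $E'>0$. This completes the induction and shows that capture occurs after finitely many steps.

**Case 2: $m>\mu(\rho)$.** Here $\theta=\rho+c/2-\eta$ with $\eta>0$. Put $\eta'=\min(\eta,\rho)$. We show that every footfall has
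$$a\le\rho-\eta',\qquad b\ge\rho,\qquad v\ge m\cosh\theta. \tag{4-1}$$
These inequalities imply $q>0$. The first minimizing footfall, if it exists, occurs at time $\max(c/2,\theta)$ and satisfies them.

From a state satisfying (4-1) we have $s(t)\ge m\sinh(t-\theta)$ and $v(t)\ge m$. So $s\ge\rho$ by the time $2\theta$, and until then $t-c-b\le\rho-2\eta<R$. The minimizing step therefore has
$$b'\ge\rho,\qquad a'\le\max(-\rho,\ \rho-2\eta)\le\rho-\eta'.$$
Also,
$$v'^2-v^2=(b'-a)(a+b')\ge\eta'mc.$$
Thus (4-1) persists and $v^2$ grows by a fixed amount at each step. By (2-6), the walk must end.

**The ratio.** Since $r_0<1$, we have $\mu(\rho)=m_*$ exactly when $R\le r_0$. In general $r_*\le\rho\le1$, and $\sinh(r_*+h)/\sinh(\rho+h)$ is nondecreasing in $h\ge0$. Hence
$$\frac{\mu(\rho)}{\mu(r_*)}\ge\frac{\rho}{\sinh\rho}\cdot\frac{\sinh r_*}{r_*}>\frac1{\sinh1}.$$
For $R\ge1$ and $c\to0$, we have $\mu(1)\to1/\sinh1$ and $m_*\to1$. ∎

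## 4-2 Numerical values

The walker of [1] has a center-of-mass height of $1$ m, $L_{max}=0.75$ m, $T_0=0.05$ s and $V_{max}=3$ m/s. Table 4-1 evaluates the formulas above for this walker and for two slower swing legs.

**Table 4-1. Critical cycle and recovery limits**

| $V_{max}$ (m/s) | Critical step length (m) | Critical step time (s) | Mid-stance limit (m/s) | Controller's limit (m/s) | $\Lambda$ | $e^{T_*}$ |
|---|---|---|---|---|---|---|
| 3.0 | 0.750 | 0.300 | 2.41 | 2.41 | 1.90 | 2.56 |
| 1.5 | 0.548 | 0.415 | 1.23 | 1.21 | 2.58 | 3.67 |
| 1.0 | 0.365 | 0.415 | 0.82 | 0.77 | 2.58 | 3.67 |

The change of regime occurs at $V_{max}\approx2.05$ m/s. With the parameters of [1], one-step optimization is therefore optimal for mid-stance pushes.

The nominal cycle of [1] has steps of $0.5$ m lasting $0.4$ s, and a mid-stance speed of $1.17$ m/s. For a mass of $50$ kg, the limiting forward impulse at mid-stance is thus about $62$ N·s in the SWM.

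# Chapter Five: Summary and Suggestions

## 5-1 Summary of results

For the planar point-foot SWM under the constraints (2-3), and for all $c,R>0$, we have shown the following.

- Exactly three cycles cannot be stopped, and every infinite walk from a non-capturable state converges to one of them. Any two other cycles can be joined in finitely many steps.
- The recoverable speed in the passing state has the exact limit $m_*$. No compound cycle passes mid-stance faster.
- Near this limit, the least number of steps is asymptotic to $\ln(1/(m_*-m))/\ln\Lambda$.
- One-step minimization of $|q|$ has the exact limit $\mu(\min(R,1))$ in the passing state.

## 5-2 Suggestions

- **The whole viability kernel.** Theorem 2 determines the long-term motion from every viable, non-capturable state. We have not obtained a formula for the set of these states.
- **Finite feet and the complete model.** The proofs assume a fixed center of pressure, constant height and constant angular momentum. They do not cover the first stabilizer of [1] or its Complete Walking Model.
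- **Motion in two planes.** Sagittal and lateral motion share their footfall times. It remains open which cycles of the combined system cannot be stopped.
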